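\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\rem}{\smallskip\noindent{\bf Remark:} }

\begin{document}
\title{The Price of Bill Protection in Consumer Load Balancing Games with Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Increasing-block pricing protects electricity consumers from one another: with
$N$ consumers and supply cost $C$, a demand $x$ is never billed more than
$C(Nx)/N$. Agarwal and Cui showed that it also flattens the load when every
consumer can use every time slot. In this paper each consumer has a time
window, and all slots share one strictly convex, differentiable cost. We study
the peak ratio, i.e., the worst ratio of the peak load at a Nash equilibrium to
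the smallest feasible peak, over horizons of any length. For increasing-block
pricing this ratio is found exactly, and it grows as $N/\ln N$. We then consider
all slot-by-slot schemes whose bills are continuous, non-negative, convex in the
consumer's own demand, and sufficient to cover the cost. For steep costs such as
$e^x-1$, the best peak ratio of such a scheme under the above cap is exactly
$(1+1/N)^{N-1}$, which tends to $e$. If the cap counts only the consumers who
can use the slot, the best ratio for these costs is again determined exactly,
and it lies between $\sqrt N$ and $\sqrt N+1$. The optimal schemes are explicit
and keep their guarantees for every cost in the model, but they may collect more
than the cost. For $C(x)=x^p$ and fixed $N$, the same two values are shown to be
the optimal ratios of exactly budget-balanced schemes in the limit $p\to\infty$.
\end{abstract}

\section{Introduction}

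A real-time electricity price has two tasks that are in tension. It should make
a congested time slot expensive, so that flexible demand moves elsewhere. It
should also keep a modest consumer from receiving a huge bill because of what
others have done. A consumer who is shielded from the cost of congestion has
less reason to avoid it. It is therefore natural to ask how much additional
generation capacity the shield requires.

Agarwal and Cui \cite{AC} compared two schemes in a game where $N$ consumers
spread their daily demands over identical time slots. For cost-minimizing
consumers, average-cost pricing and increasing-block pricing both lead to a flat
load. The second scheme has the further property that a demand $x$ is billed at
most $C(Nx)/N$, whatever the others do. In that game, protection costs no
capacity at all. However, every consumer there may use every slot, whereas loads
such as vehicle charging have arrival times and deadlines.

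The increasing-block scheme is the serial cost sharing rule of Moulin and
Shenker \cite{MS}, applied in each slot. Its cap is known as the unanimity
bound, and the term \emph{protective} comes from Shenker \cite{Sh}. The
equilibrium surplus of the serial rule and its competitors, for a single
resource with elastic demands, was studied in \cite{Mo,MR} and recently in
\cite{Eg}. Surplus bounds for classes of cost sharing methods were given in
\cite{HM}. For fixed demands under average-cost pricing, the worst-case total
cost in splittable congestion games was determined in \cite{RS}, and bounds for
demand response with per-slot limits were given in \cite{JBGO}. These results
concern surplus or total cost, and not the peak load. Equilibrium peaks were
compared in \cite{SM}, for particular demand charges and without a cap on bills.
The question closest to ours is that of \cite{KAG}, which computes an empirical
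price of protection for time-of-use tariffs with bill caps. We know of no
earlier bound on the peak load that covers all protective schemes.

In this paper we add time windows to the game of \cite{AC} and determine how far
protection and load balancing can be combined. All slots have the same strictly
convex, differentiable cost. Bills are computed slot by slot, cover the cost,
and are continuous, non-negative, and convex in the consumer's own demand.
Schemes are judged by their worst equilibrium over horizons of any length. We
distinguish the \emph{global} cap $C(Nx)/N$ from the stronger \emph{local} cap
$C(nx)/n$, where $n$ is the number of consumers who can use the slot.
Increasing-block pricing satisfies both. The resulting ratios of equilibrium
peak to optimal peak are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Scheme & Exact peak ratio & Size\\
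\hline
Best under the global cap & $(1+1/N)^{N-1}$ & tends to $e$\\
Best under the local cap & recursion (\ref{eq:rec}) & in $[\sqrt N,\sqrt N+1]$\\
Increasing-block & $\int_0^1\prod_{k=1}^{N-1}(1+s/k)\,ds$ & $\sim N/\ln N$\\
\hline
\end{tabular}
\end{center}
The last row holds for every cost. The first two rows are upper bounds for every
cost, and they are exact for steep costs such as $e^x-1$. The schemes that attain
them may collect a surplus. For $C(x)=x^p$ we remove the surplus, at a loss that
vanishes as $p\to\infty$ with $N$ fixed. In the same limit the ratio of
average-cost pricing, which has no cap, tends to $1$, so the loss in the table is
caused by protection.

Our examples use blocks of slots of geometrically decreasing size, a device
familiar from online load balancing \cite{ANR}. The constant $e$ also arises in
online peak minimization with deadlines \cite{BKP}, where it is due to ignorance
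of future demand. Here the consumers have complete information.

Section~\ref{sec:model} sets up the game and the class of schemes. The lower
bound is proved in Section~\ref{sec:lower}, and the matching schemes are
constructed in Section~\ref{sec:upper}. Section~\ref{sec:ib} treats
increasing-block pricing, and Section~\ref{sec:conc} concludes.

\section{System Model}
\label{sec:model}

One retailer serves $N$ consumers over $T$ time slots. Supplying $x$ units in a
slot costs $C(x)$, where $C:[0,\infty)\to[0,\infty)$ is continuously
differentiable and strictly convex with $C(0)=0$. Hence $C'$ and the average cost
$A(x)=C(x)/x$ are strictly increasing, and positive for $x>0$. We impose no
capacity limit, since the capacity that is needed is what we wish to measure.

\subsection{Load Balancing Game with Time Windows}

Consumer $i$ has a requirement $\beta_i>0$ and a nonempty window
$W_i\subseteq\{1,\dots,T\}$. It chooses demands $x^i_t\ge0$ that vanish outside
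$W_i$ and satisfy $\sum_tx^i_t=\beta_i$. Such a choice by every consumer is a
\emph{feasible schedule}. The load in slot $t$ is $x_t=\sum_ix^i_t$. We write
$S_t=\{i:t\in W_i\}$ and discard slots for which this set is empty.

Let $P^*$ be the minimum of $\max_tx_t$ over feasible schedules. If $H$ is a
nonempty set of consumers and $V=\bigcup_{i\in H}W_i$, then
$\sum_{i\in H}\beta_i\le|V|P^*$. Thus, in every feasible schedule,
\begin{equation}
\text{some slot $t$ has } S_t\cap H\ne\emptyset\ \text{ and }\
\sum_{i\in H}x^i_t\le P^*.
\label{eq:avg}
\end{equation}

A \emph{pricing scheme} gives, for each $t$ and $i\in S_t$, a payment $M^i_t$
that is a function of the demands in slot $t$. This function may depend on $C$,
$N$, $T$, $i$, $t$, and all the windows, but not on the requirements. In the
zero-revenue model, consumer $i$ minimizes $\sum_{t\in W_i}M^i_t$. A Nash
equilibrium point (NEP) is a feasible schedule at which no consumer can lower
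this sum by changing its own demands.

\begin{defi}
For given $N$ and $C$, the \emph{peak ratio} of a scheme is the supremum of
$\max_tx_t/P^*$ over all $T$, all windows, all requirements, and all NEPs.
\end{defi}

\subsection{Protective Pricing Schemes}

Fix a non-decreasing function $K$ on $\{1,\dots,N\}$ with $K(n)\ge n$, and put
$K_t=K(|S_t|)$.

\begin{defi}
A scheme is \emph{protective} if the following hold in every slot.
\begin{itemize}
\item[P1:] $M^i_t$ is continuous, non-negative, and convex in $x^i_t$.
\item[P2:] $\sum_{i\in S_t}M^i_t\ge C(x_t)$.
\item[P3:] $M^i_t\le C(K_tx^i_t)/K_t$.
\end{itemize}
It is \emph{balanced} if P2 always holds with equality. The choice $K(n)=N$ is
the \emph{global cap}, and $K(n)=n$ is the \emph{local cap}.
\end{defi}

A smaller $K$ gives a stronger cap. At equal demands, P2 and P3 rule out
$K(n)<n$. The local cap is forced on any rule that is defined for all population
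sizes, obeys the global cap for each of them, and is unaffected by consumers with
zero demand.

By P1 and P3, a payment vanishes at zero demand and is non-decreasing in the
consumer's own demand. Allowing $\sum_tx^i_t\ge\beta_i$, as in \cite{AC}, would
therefore give no consumer a better option. Rosen's theorem \cite{Ro} states that
a pure equilibrium exists if the strategy sets are nonempty, compact, convex
subsets of Euclidean spaces and each payoff is continuous and concave in the
player's own strategy. So every protective scheme has an NEP.

The increasing-block payment is
\begin{equation}
I^i_t=\int_0^{x^i_t}C'\big(q_t(z)\big)\,dz,\qquad
q_t(z)=\sum_{j\in S_t}\min(z,x^j_t).
\label{eq:ib}
\end{equation}
Its derivative in $x^i_t$ is $C'(q^i_t)$, where $q^i_t=q_t(x^i_t)$ increases with
$x^i_t$. The slope of $q_t$ at $z$ is the number of demands above $z$, so
$\sum_iI^i_t=C(x_t)$. Also $q_t(z)\le|S_t|z$. Thus this scheme is balanced and
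protective under either cap.

\subsection{The Critical Recursion}

Our bounds are expressed through one sequence. For $0\le\sigma\le1$, let
$r_1(\sigma)=1$ and
\begin{equation}
r_k(\sigma)=1+\sigma\max_{0\le n<k}
\frac{r_{k-1}(\sigma)+\dots+r_{k-n}(\sigma)}{K(n+1)},\qquad 2\le k\le N.
\label{eq:rec}
\end{equation}
By induction, $r_k(\sigma)$ is continuous in $\sigma$ and non-decreasing in $k$.
We abbreviate $r_k=r_k(1)$.

\begin{lem}
\label{lem:rec}
If $K$ is constant, then $r_k(\sigma)=(1+\sigma/K)^{k-1}$. Under the local cap,
$\sqrt k\le r_k\le\sqrt k+1$, and $r_k(\sigma)\to1/(1-\sigma)$ as $k\to\infty$
for each $\sigma<1$.
\end{lem}

\begin{proof}
For constant $K$ the maximum is at $n=k-1$, and the formula follows by summing a
geometric series.

Now let $K(n)=n$. We prove both bounds by induction on $k$, the case $k=1$ being
clear. Since $\sqrt{k-j}\le\sqrt k-j/(2\sqrt k)$, for $0\le n<k$ we have
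\[
\sum_{j=1}^n\big(\sqrt{k-j}+1\big)\le n\sqrt k+n-\frac{n(n+1)}{4\sqrt k}
\le(n+1)\sqrt k .
\]
The last step uses $\sqrt k+n(n+1)/(4\sqrt k)\ge\sqrt{n(n+1)}\ge n$. This gives
the upper bound.

For the lower bound put $a=\sqrt k-1$, and let $\{\cdot\}$ denote the fractional
part. Then
\[
\sum_{j=1}^k(\sqrt j-a)_+=\int_a^{a+1}\big(k-\lfloor v^2\rfloor\big)\,dv
=a+\frac23+\int_a^{a+1}\{v^2\}\,dv .
\]
The square roots of integers cut $[a,a+1]$ into pieces $[c,\sqrt j]$ with
$c\ge\sqrt{j-1}$. On $[\sqrt{j-1},\sqrt j)$ the function $\{v^2\}$ is increasing
and has mean $\big(1+\sqrt{j(j-1)}-(j-1)\big)/3\ge1/3$. Its mean on each piece is
therefore at least $1/3$. Removing the term $j=k$, which equals $1$, we get
$\sum_{j<k}(\sqrt j-a)_+\ge a$. If $n$ terms of this sum are positive, then
$\sqrt{k-1}+\dots+\sqrt{k-n}\ge(n+1)a$. Hence $r_k\ge1+a=\sqrt k$.

For $\sigma<1$, induction gives $r_k(\sigma)\le1/(1-\sigma)$. The limit $r$
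satisfies $r\ge1+\sigma nr/(n+1)$ for every $n$, so $r=1/(1-\sigma)$.
\end{proof}

\section{Nash Equilibrium with an Arbitrary Protective Scheme}
\label{sec:lower}

We cannot compute the equilibria of an unknown scheme. Instead, we let the
consumers play the constant-rate revenue game of \cite{AC} separately in each
slot, and we define their requirements to be the amounts that they buy. The cap
forces each consumer to buy a certain amount, while cost recovery limits the
total.

The strength of this argument depends on the steepness of the cost, which we
measure by
\begin{equation}
\sigma_C=\liminf_{s\to\infty}\ \sup_{0<y\le s}\
\frac ys\Big(1-\frac{A(y)}{A(s)}\Big)\in[0,1].
\label{eq:sigma}
\end{equation}
The inner supremum is the quantity used in \cite{CSS} to bound the inefficiency
of nonatomic routing. For $C(x)=x^p$ it equals $(p-1)p^{-p/(p-1)}$ for all $s$,
which tends to $1$ as $p\to\infty$. For $C(x)=e^x-1$, taking $y=(1-\epsilon)s$
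shows that $\sigma_C=1$.

In the next two lemmas we fix $0<\sigma<\sigma_C$, and we choose the unit of
energy so that the supremum in (\ref{eq:sigma}) is at least $\sigma$ for all
$s\ge1$. A change of unit affects neither P1--P3 nor the peak ratio.

\subsection{Constant-Rate Revenue Model}

\begin{lem}
\label{lem:slot}
Consider one slot $t$ under a protective scheme. Give each $i\in S_t$ a number
$s_i\ge1$ and the payoff $A(s_i)x^i_t-M^i_t$, to be maximized over
$x^i_t\in[0,\infty)$.
\begin{itemize}
\item[(a)] This game has an equilibrium with $x_t\le\max_is_i$ and
$x^i_t\ge\sigma s_i/K_t$ for all $i$.
\item[(b)] If the demand of one consumer is frozen at $1$, the game among the
others has an equilibrium in which each of them has $x^i_t\ge\sigma s_i/K_t$.
\end{itemize}
\end{lem}

\begin{proof}
Restrict the free demands to $[0,U]$ and take an equilibrium given by Rosen's
theorem. Let $s=\max_is_i$. Zero demand earns zero, so every free consumer has
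$M^i_t\le A(s)x^i_t$. In case (a), P2 gives $C(x_t)\le A(s)x_t$, and hence
$x_t\le s$. In case (b), P2 and P3 give $C(x_t)\le A(s)x_t+C(K_t)/K_t$. As $A$ is
strictly increasing, this bounds $x_t$ independently of $U$. For large $U$ all
demands are thus below $U$, and by concavity they are best responses on
$[0,\infty)$.

A free consumer could demand $y/K_t$ for any $y>0$. Non-negativity of its payment
and P3 then give
\[
A(s_i)x^i_t\ \ge\ A(s_i)x^i_t-M^i_t\ \ge\ \frac{y}{K_t}\big(A(s_i)-A(y)\big).
\]
Divide by $A(s_i)$ and take the supremum over $y\le s_i$.
\end{proof}

\subsection{Zero-Revenue Model}

Partition the consumers into nonempty groups $G_1,\dots,G_h$ with $G_h=\{N\}$,
and let $g(i)$ be the index of the group of $i$. Choose sets
$Q_g\subseteq G_1\cup\dots\cup G_{g-1}$, and define
\[
\lambda_g=1+\frac{\sigma}{K(|G_g|+|Q_g|)}\sum_{i\in Q_g}\lambda_{g(i)},
\qquad g=1,\dots,h .
\]
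For an integer $m\ge2$, let the horizon consist of blocks $B_h,B_{h-1},\dots,B_1$
in this order, where $B_g$ has $m^{h-g}$ slots. The windows are defined by
$S_t=G_g\cup Q_g$ for $t\in B_g$. They do not depend on the scheme.

\begin{lem}
\label{lem:blocks}
Suppose that $\lambda_1\le\dots\le\lambda_h$. For these windows and any
protective scheme, there are requirements and an NEP with
\[
\frac{\max_tx_t}{P^*}\ge\frac{\lambda_h}{1+\lambda_h/(m-1)} .
\]
\end{lem}

\begin{proof}
Put $s_i=\lambda_{g(i)}$. In each slot of $B_g$ with $g<h$, use the demands from
Lemma~\ref{lem:slot}(a). The load is at most $\lambda_g$, and the members of
$Q_g$ buy at least $\lambda_g-1$. So the members of $G_g$ buy at most $1$ in
total. In the single slot of $B_h$, freeze consumer $N$ at $1$ and use
Lemma~\ref{lem:slot}(b). The load there is at least $\lambda_h$.

Define $\beta_i=\sum_tx^i_t$, which is positive. Consumer $N$ has a window of one
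slot and cannot deviate. Any other consumer $i$ maximizes
$A(s_i)x^i_t-M^i_t$ in every slot of its window. It therefore maximizes the sum
of these payoffs, which on its feasible set equals
$A(s_i)\beta_i-\sum_tM^i_t$. Hence the schedule is an NEP of the zero-revenue
game.

Let $P\ge\lambda_h$ be its peak. Group $G_g$ can use only $B_g,\dots,B_h$, so
\[
\sum_{i\in G_g}\beta_i\le m^{h-g}+P\sum_{g'>g}m^{h-g'}
\le m^{h-g}\Big(1+\frac P{m-1}\Big).
\]
Spreading each group evenly over its own block shows that $P^*\le1+P/(m-1)$. The
claim follows because $P/(1+P/(m-1))$ increases with $P$.
\end{proof}

\begin{thm}
\label{thm:lower}
Every protective scheme has peak ratio at least $r_N(\sigma_C)$. In particular,
if $\sigma_C=1$, the ratio is at least $(1+1/N)^{N-1}$ under the global cap and
at least $\sqrt N$ under the local cap.
\end{thm}

\begin{proof}
There is nothing to prove if $\sigma_C=0$. Otherwise take $G_k=\{k\}$ and
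$Q_k=\{k-n,\dots,k-1\}$, where $n$ attains the maximum in (\ref{eq:rec}). Then
$\lambda_k=r_k(\sigma)$. Apply Lemma~\ref{lem:blocks}, let $m\to\infty$, and then
let $\sigma\uparrow\sigma_C$.
\end{proof}

\rem Intervals suffice as windows. Under the global cap,
$Q_k=\{1,\dots,k-1\}$, so every window starts at the first slot and the consumers
differ only in deadline and requirement. Under the local cap, the maximum in
(\ref{eq:rec}) is $a_k=(r_k(\sigma)-1)/\sigma$, and it is attained by
$Q_k=\{j<k:r_j(\sigma)>a_k\}$. Since $a_k$ is non-decreasing, each consumer
belongs to consecutive blocks.

\rem The bound is nontrivial for quadratic cost, where $\sigma_C=1/4$. By
Lemma~\ref{lem:rec}, as $N\to\infty$ it tends to $e^{1/4}$ under the global cap
and to $4/3$ under the local cap.

\section{Nash Equilibrium with Capped Marginal-Cost Pricing}
\label{sec:upper}

The incremental rule studied in \cite{Mo} charges each consumer the true marginal
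cost of every unit that it adds. We truncate this marginal price at the slope of
the cap. The resulting \emph{capped marginal-cost} payment is
\begin{equation}
F^i_t=\int_0^{x^i_t}C'\big(\min\{K_tz,\ z+x_t-x^i_t\}\big)\,dz .
\label{eq:F}
\end{equation}
It depends on the other demands only through their sum, and
\[
\frac{\partial F^i_t}{\partial x^i_t}=C'(u^i_t),\qquad
u^i_t=\min\{K_tx^i_t,\ x_t\}.
\]
For $z\le x^i_t$ we have $q_t(z)\le\min\{K_tz,\,z+x_t-x^i_t\}$. Therefore
\begin{equation}
q^i_t\le u^i_t,\qquad
I^i_t\le F^i_t\le\min\Big\{\frac{C(K_tx^i_t)}{K_t},\ C(x_t)-C(x_t-x^i_t)\Big\}.
\label{eq:sandwich}
\end{equation}
Thus the scheme is protective. It collects between $C(x_t)$ and $x_tC'(x_t)$ in
slot $t$.

We will repeatedly use the following \emph{equalization} property. Suppose that
a consumer's marginal payment equals $C'(0)$ at zero demand and is never smaller.
At an NEP, its marginal payment is then the same in all slots of its window.
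Indeed, a slot with a higher marginal payment than another carries positive
demand, and moving a little of it would lower the bill.

\subsection{Cost Recovery}

\begin{lem}
\label{lem:levels}
Let $\alpha\ge1$. If a feasible schedule satisfies $u^i_t\le\alpha u^i_{t'}$ for
all $i$ and all $t,t'\in W_i$, then $\max_tx_t\le\alpha^Nr_NP^*$.
\end{lem}

\begin{proof}
Let $\ell_i=\min_{t\in W_i}u^i_t$, and number the consumers so that
$\ell_1\le\dots\le\ell_N$. We show by induction that
$\ell_k\le\alpha^{k-1}r_kP^*$. Take a slot $t$ given by (\ref{eq:avg}) for
$H=\{k,\dots,N\}$. Some $j\ge k$ lies in $S_t$, so $\ell_k\le u^j_t\le x_t$. Let
$L=S_t\setminus H$ and $n=|L|$. Note that $K_t\ge K(n+1)$.

If $u^i_t=x_t$ for some $i\in L$, then
$x_t\le\alpha\ell_i\le\alpha^{k-1}r_kP^*$. Otherwise $x^i_t=u^i_t/K_t$ for all
$i\in L$. By the induction hypothesis, the monotonicity of $r_i$, and
(\ref{eq:rec}),
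\begin{equation}
\sum_{i\in L}x^i_t\le\sum_{i\in L}\frac{\alpha\ell_i}{K(n+1)}
\le\alpha^{k-1}(r_k-1)P^* .
\label{eq:low}
\end{equation}
The members of $H$ add at most $P^*$, which completes the step. The case $k=1$ is
included, with $L$ empty.

Finally, since $K_t\ge|S_t|$, the largest consumer $i$ in any slot has
$x_t=u^i_t\le\alpha\ell_N$.
\end{proof}

\begin{thm}
\label{thm:upper}
Under capped marginal-cost pricing, all NEPs have the same loads $x_t$. These
loads satisfy $\max_tx_t\le r_NP^*$, and
\begin{equation}
\sum_tC(x_t)\le\sum_tC(r_Ny_t)
\label{eq:cost}
\end{equation}
for the loads $y_t$ of every feasible schedule. If $\sigma_C=1$, the smallest
peak ratio of a protective scheme is exactly $r_N$.
\end{thm}

\begin{proof}
By equalization, at an NEP $u^i_t$ has a constant value $\ell_i$ on $W_i$.
Lemma~\ref{lem:levels} with $\alpha=1$ gives the peak bound, and
Theorem~\ref{thm:lower} gives the last assertion. We also have
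\begin{equation}
x_t=\max_{i\in S_t}\ell_i,\qquad
x^i_t\ge\ell_i/K_t\ \text{ for $i\in S_t$, with equality if }\ell_i<x_t .
\label{eq:structure}
\end{equation}

For uniqueness, let $\tilde x$ be another NEP, and suppose that
$H=\{i:\ell_i>\tilde\ell_i\}$ is nonempty. Consider a slot with
$S_t\cap H\ne\emptyset$. If $x_t\le\tilde x_t$, each $i\in S_t\cap H$ has
$\tilde\ell_i<\tilde x_t$, so $\tilde x^i_t=\tilde\ell_i/K_t<x^i_t$. If
$x_t>\tilde x_t$, each $j\in S_t\setminus H$ has $\ell_j\le\tilde\ell_j<x_t$, so
$x^j_t=\ell_j/K_t\le\tilde x^j_t$. In both cases $H$ buys strictly more in this
slot under $x$ than under $\tilde x$. This contradicts the fixed requirements. By
symmetry $\ell=\tilde\ell$, and (\ref{eq:structure}) shows that the loads agree.

For (\ref{eq:cost}), let $X(m)$ and $Y(m)$ be the sums of the $m$ largest $x_t$
and $y_t$, respectively. With the $\ell_i$ in increasing order, put
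$V_k=\bigcup_{j\ge k}W_j$ and $\mu_k=Y(|V_k|)/|V_k|$. Then $\mu_k$ is
non-decreasing in $k$, and $\sum_{j\ge k}\beta_j\le\mu_k|V_k|$. The induction in
Lemma~\ref{lem:levels} thus works with $\mu_k$ in place of $P^*$ at step $k$, and
it gives $\ell_k\le r_k\mu_k$.

Suppose that $k=1$ or $\ell_{k-1}<\ell_k$. By (\ref{eq:structure}),
$V_k=\{t:x_t\ge\ell_k\}$. In each slot of $V_k$, the consumers $i<k$ buy at most
$(r_k-1)\mu_k$ in total, as in (\ref{eq:low}). Hence
\[
X(|V_k|)\le r_k\mu_k|V_k|\le r_NY(|V_k|).
\]
These values of $|V_k|$ include $T$. Between consecutive ones, and between $0$
and the smallest, $X$ is linear while $Y$ is concave. So $X(m)\le r_NY(m)$ for all
$m$. By the Tomi\'c--Weyl inequality \cite{MOA}, such domination of the sums of
largest entries implies $\sum_tf(x_t)\le\sum_tf(r_Ny_t)$ for every continuous,
convex, non-decreasing $f$. Take $f=C$.
\end{proof}

If every window is the whole horizon, (\ref{eq:structure}) shows that the load is
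flat, as it is for both schemes of \cite{AC}. The constant $e$ also governs the
total supply cost.

\begin{cor}
Let $C(x)=x^p$ with $p>1$, and consider the global cap. Under capped
marginal-cost pricing, the supply cost at an NEP is at most $e^p$ times the
minimum. Conversely, for each $\epsilon\in(0,1)$ there are $T$, $N_0$, and $p_0$
such that, for $N\ge N_0$ and $p\ge p_0$, every protective scheme has an instance
with $T$ slots and an NEP whose supply cost is at least $(e-\epsilon)^p$ times
the minimum.
\end{cor}

\begin{proof}
The first claim follows from (\ref{eq:cost}) and $r_N<e$. For the second, use
Lemma~\ref{lem:blocks} with groups $G_1,\dots,G_{h-1}$ whose sizes differ by at
most one, and let $Q_g$ be the union of all earlier groups. Then
$\lambda_h=\prod_{g<h}(1+\sigma|G_g|/N)$. This tends to $(1+1/(h-1))^{h-1}$ as
$N\to\infty$ and $\sigma\to1$. Fix $h$ and $m$ large, which fixes $T$. For all
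large $N$ and $p$ we obtain an NEP with peak $P\ge(e-\epsilon/2)P^*$. Its cost is
at least $P^p$, while the minimum cost is at most $T(P^*)^p$. Since
$T^{1/p}\to1$, the claim follows.
\end{proof}

\rem The theorems also describe weaker protection. For $K(n)=\kappa N$ with
$\kappa\ge1$, and $\sigma_C=1$, the optimal peak ratio is
$(1+1/(\kappa N))^{N-1}$, which tends to $e^{1/\kappa}$.

\rem Under the local cap, (\ref{eq:F}) requires the retailer to know $|S_t|$.
This can be avoided at an arbitrarily small loss. For $\Lambda>N$, use the
marginal payment $C'(v^i_t)$, where
\[
v^i_t=\min\Big\{x_t,\ \sum_j\min(x^i_t,\Lambda x^j_t)\Big\}.
\]
This scheme is unaffected by consumers with zero demand. It is protective, since
$v^i_t$ is continuous, increases with $x^i_t$, and lies in $[q^i_t,u^i_t]$.
Repeat the proof of Lemma~\ref{lem:levels} with $v$ in place of $u$ and
$\alpha=1$. In its second case, call $j$ large if $x^j_t\ge x_t/\Lambda$. The
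largest consumer is large and is not in $L$. If $n$ members of $L$ are large, each
of them therefore has $x^i_t\le\ell_i/(n+1)$. The consumers who are not large buy
at most $Nx_t/\Lambda$. The induction now gives a peak ratio of at most
$(1-N/\Lambda)^{-N}r_N$.

\subsection{Exact Budget Balance}

We next return the surplus to the consumers. A rebate can destroy convexity, so
we direct it to the largest consumers and mix in enough of the increasing-block
payment to absorb its curvature. Let $C(x)=x^p$ with $p\ge2$, and define
\[
D_t=\sum_{j\in S_t}F^j_t-C(x_t),\qquad
w^i_t=\frac{(x^i_t)^p}{\sum_j(x^j_t)^p},\qquad \Gamma=9K(N)^3,
\]
\begin{equation}
M^i_t=\frac{\Gamma I^i_t+F^i_t-w^i_tD_t}{\Gamma+1}.
\label{eq:bb}
\end{equation}
When $x_t=0$ we set $w^i_tD_t=0$.

\begin{thm}
\label{thm:bb}
For $C(x)=x^p$ with $p\ge2$, the scheme (\ref{eq:bb}) is balanced and protective,
and its peak ratio is at most $(2\Gamma+1)^{N/(p-1)}r_N$. Consequently, for fixed
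$N$, the infimum of the peak ratio over balanced protective schemes tends to $r_N$
as $p\to\infty$.
\end{thm}

\begin{proof}
The payments sum to $C(x_t)$ because $\sum_iw^i_t=1$. They are continuous, since
$w^i_t$ is bounded and $D_t\to0$ at the origin. Condition P3 follows from
(\ref{eq:sandwich}) and $D_t\ge0$.

Fix $t$, $i$, and the other demands. Write $z=x^i_t$, $x=x_t$, $K=K_t$,
$I=I^i_t$, $w=w^i_t$, and $D=D_t$. Primes on the last three denote derivatives in
$z$. We claim that
\begin{equation}
\Gamma I\pm wD\ \text{ are convex in $z$, with value and slope $0$ at }z=0.
\label{eq:claim}
\end{equation}
If the other demands are all zero, then $D=0$ and the claim is clear. Assume
otherwise, so that $K\ge2$.

For $j\ne i$, differentiating (\ref{eq:F}) gives
\[
\frac{\partial F^j_t}{\partial z}
=\Big(C'(x)-C'\Big(\frac{K(x-x^j_t)}{K-1}\Big)\Big)_+ .
\]
This function lies in $[0,C'(x)]$ and is locally Lipschitz. Since $C''$ is
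non-decreasing and $K/(K-1)\le2$, its derivative is at most $C''(x)$ in absolute
value almost everywhere. Likewise, $\partial F^i_t/\partial z=C'(u^i_t)$ lies in
$[0,C'(x)]$, is locally Lipschitz, and has derivative in $[0,KC''(x)]$. Using also
(\ref{eq:sandwich}) and $|S_t|\le K$, we obtain
\[
0\le D\le Kx^p,\qquad |D'|\le Kpx^{p-1},\qquad |D''|\le2Kp(p-1)x^{p-2}.
\]

For $z>0$ let $\theta=z/\max_jx^j_t\le1$. Then $w\le\theta^p$ and
$z\ge\theta x/K$. We have $w'=pw(1-w)/z$ and
$w''=pw(1-w)\big(p(1-2w)-1\big)/z^2$, so
\[
w\le\theta^{p-2},\qquad |w'|\le\frac{pK\theta^{p-2}}{x},\qquad
|w''|\le\frac{p(p+1)K^2\theta^{p-2}}{x^2}.
\]
As $p+1\le3(p-1)$ and $p\le2(p-1)$, almost everywhere
\[
|(wD)''|\le\big[p(p+1)K^3+2p^2K^2+2p(p-1)K\big](\theta x)^{p-2}
\le\Gamma\,C''(\theta x).
\]
On the other hand, $\min(z,x^j_t)\ge\theta x^j_t$ for every $j$, so
$q^i_t\ge\theta x$. Moreover, $q^i_t$ grows with slope at least $1$ in $z$. Hence
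$I''\ge C''(\theta x)$ almost everywhere. The functions $\Gamma I\pm wD$ have
locally Lipschitz derivatives, so they are convex. Since $I$, $I'$, $w$, and $w'$
vanish at $z=0$, this proves (\ref{eq:claim}).

By (\ref{eq:claim}), $\Gamma I-wD$ is convex and non-negative, which gives P1.
The claim also gives $|(wD)'|\le\Gamma I'\le\Gamma C'(u^i_t)$. Therefore
\[
C'(u^i_t)\le(\Gamma+1)\frac{\partial M^i_t}{\partial x^i_t}
\le(2\Gamma+1)\,C'(u^i_t).
\]
By equalization, every NEP satisfies the hypothesis of Lemma~\ref{lem:levels}
with $\alpha=(2\Gamma+1)^{1/(p-1)}$. This proves the bound. The matching lower
limit follows from Theorem~\ref{thm:lower}, since $\sigma_C\to1$ as $p\to\infty$.
\end{proof}

\rem Without P3 the limit would be $1$. Average-cost pricing,
$M^i_t=x^i_tA(x_t)$, is balanced and satisfies P1. Its marginal payment lies in
$[x_t^{p-1},px_t^{p-1}]$. At an NEP, if $x^i_t>0$ and $t'\in W_i$, then
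$x_{t'}\ge p^{-1/(p-1)}x_t$. Let $V$ be the set of slots reachable from a peak
slot by such steps. A shortest path uses each consumer at most once, so every
load in $V$ is at least $p^{-N/(p-1)}$ times the peak. Every consumer who buys in
$V$ has its window inside $V$, so $P^*$ is at least the mean load on $V$. The
peak ratio is thus at most $p^{N/(p-1)}$, which tends to $1$.

\section{Nash Equilibrium with Increasing-Block Pricing}
\label{sec:ib}

It remains to see how far the scheme (\ref{eq:ib}) is from these limits.

\begin{thm}
\label{thm:ib}
For every cost $C$ in the model, the peak ratio of increasing-block pricing is
\[
R_N=\int_0^1\prod_{k=1}^{N-1}\Big(1+\frac sk\Big)\,ds
=(1+o(1))\frac N{\ln N}.
\]
It is approached by instances in which all windows are intervals that start at
the first slot.
\end{thm}

\begin{proof}
Define positive numbers $c_n$ by
\[
\sum_{n\ge0}c_n\zeta^n=\int_0^1(1-\zeta)^{-s}\,ds
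=\frac{-\zeta}{(1-\zeta)\ln(1-\zeta)} .
\]
Multiplying by $\sum_n\zeta^n/(n+1)=-\ln(1-\zeta)/\zeta$, and separately by
$1/(1-\zeta)$, gives
\begin{equation}
\sum_{j=0}^n\frac{c_{n-j}}{j+1}=1\quad(n\ge0),\qquad
\sum_{n=0}^{N-1}c_n=R_N .
\label{eq:c}
\end{equation}

By equalization and convexity, a feasible schedule is an NEP exactly when $q^i_t$
has a constant value $\ell_i$ on each $W_i$. Given an NEP, number the consumers
so that $\ell_1\le\dots\le\ell_N$, and put $d_j=\ell_j-\ell_{j-1}$ with
$\ell_0=0$. The largest consumer in a slot has $q^i_t=x_t$, so the peak is
$\ell_N$. The function $q_t$ is strictly increasing up to the largest demand. On
$(\ell_{j-1},\ell_j)\cap(0,x_t)$ its inverse has slope
$1/|S_t\cap\{j,\dots,N\}|$. Hence
\[
x^i_t=\sum_{j\le i}\frac{d_j}{|S_t\cap\{j,\dots,N\}|},\qquad i\in S_t .
\]
Take a slot given by (\ref{eq:avg}) for $H=\{k,\dots,N\}$, and let
$a=|S_t\cap H|\ge1$. Then
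\[
P^*\ge\sum_{j\le k}\frac{a\,d_j}{a+k-j}\ge\sum_{j\le k}\frac{d_j}{k-j+1}.
\]
Multiply by $c_{N-k}$ and sum over $k$. By (\ref{eq:c}), the result is
$R_NP^*\ge\sum_jd_j=\ell_N$.

For the converse, take blocks $B_N,\dots,B_1$ in this order, where $B_k$ has
$m^{N-k}$ slots. For $t\in B_k$, let $S_t=\{1,\dots,k\}$ and
\[
x^i_t=\sum_{j\le i}\frac{c_{j-1}}{k-j+1},\qquad i\le k .
\]
Define the requirements by this schedule. With $q^0_t=x^0_t=0$, we have
\[
q^i_t-q^{i-1}_t=(k-i+1)(x^i_t-x^{i-1}_t)=c_{i-1}.
\]
So $q^i_t$ is constant on $W_i$, and the schedule is an NEP with peak $R_N$. By
(\ref{eq:c}), $x^i_t\le x^k_t=1$ on $B_k$. Hence
$\beta_i\le|W_i|\le|B_i|\,m/(m-1)$. Spreading each consumer $i$ over $B_i$ gives
$P^*\le m/(m-1)$, and we let $m\to\infty$.

Finally, let $\mathsf G$ denote Euler's gamma function. The integrand in $R_N$
equals $\mathsf G(N+s)/(\mathsf G(N)\mathsf G(1+s))$, which is
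$(1+o(1))N^s/\mathsf G(1+s)$ uniformly on $[0,1]$. The integral concentrates at
$s=1$, where $\mathsf G(2)=1$. This gives the asymptotic formula.
\end{proof}

\rem For $N=2$ we have $R_2=r_2=3/2$ under either cap. The values differ already
for $N=3$, where $R_3=23/12$, while $r_3=11/6$ under the local cap and $r_3=16/9$
under the global cap.

\rem Large ratios need long horizons. Order the slots at an increasing-block NEP
so that $x_1\ge\dots\ge x_T$, and let $b_k$ be the mean of the first $k$ loads.
Consumers with $\ell_i>x_{k+1}$ have their windows among the first $k$ slots. The
others buy at most $x_{k+1}$ in total in any slot. Thus $b_k\le P^*+x_{k+1}$, and
$b_k-b_{k+1}=(b_k-x_{k+1})/(k+1)\le P^*/(k+1)$. Since $b_T\le P^*$, the peak is
at most $(1+\frac12+\dots+\frac1T)P^*$. This parallels the logarithmic bound for
greedy online assignment \cite{ANR}. In particular, the ratios $\sqrt N$ and
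$R_N$ can only be forced with a number of slots exponential in the ratio.

\section{Conclusion}
\label{sec:conc}

We studied bill protection in a load balancing game with time windows and a
common strictly convex cost. Among convex, non-negative, cost-recovering schemes
that bill each slot separately, and for steep costs, we found the exact factor by
which the cap raises the worst equilibrium peak. This factor tends to $e$ under
the global cap and grows as $\sqrt N$ under the local cap. Increasing-block
pricing has a factor of order $N/\ln N$. Capped marginal-cost pricing attains the
optimal factors, and a balanced version approaches them for power costs as the
exponent grows with $N$ fixed.

Three questions remain open. Our lower and upper bounds do not meet for a fixed
power such as $x^2$. We do not know whether a balanced scheme under the global
cap can have a bounded peak ratio for such a cost as $N$ grows. Finally, for
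schemes with several equilibria, our lower bound concerns the worst one, and the
best one may behave differently.

\begin{thebibliography}{99}
\bibitem{AC} T.~Agarwal and S.~Cui, ``Noncooperative games for autonomous
consumer load balancing over smart grid,'' arXiv preprint, Apr. 2011.
\bibitem{MS} H.~Moulin and S.~Shenker, ``Serial cost sharing,''
\emph{Econometrica}, vol.~60, no.~5, pp.~1009--1037, 1992.
\bibitem{Sh} S.~Shenker, ``Making greed work in networks: A game-theoretic
analysis of switch service disciplines,'' \emph{IEEE/ACM Trans. Netw.}, vol.~3,
no.~6, pp.~819--831, 1995.
\bibitem{Mo} H.~Moulin, ``The price of anarchy of serial, average and incremental
cost sharing,'' \emph{Econ. Theory}, vol.~36, pp.~379--405, 2008.
\bibitem{MR} D.~Mosk-Aoyama and T.~Roughgarden, ``Worst-case efficiency analysis
of queueing disciplines,'' in \emph{Proc. ICALP}, 2009.
\bibitem{Eg} M.~Egozcue, ``Efficiency and fairness in cost sharing: Resolving
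Moulin's conjectures,'' arXiv:2612.26455, 2026.
\bibitem{HM} T.~Harks and K.~Miller, ``The worst-case efficiency of cost sharing
methods in resource allocation games,'' \emph{Oper. Res.}, vol.~59, no.~6,
pp.~1491--1503, 2011.
\bibitem{RS} T.~Roughgarden and F.~Schoppmann, ``Local smoothness and the price
of anarchy in splittable congestion games,'' \emph{J. Econ. Theory}, vol.~156,
pp.~317--342, 2015.
\bibitem{JBGO} P.~Jacquot, O.~Beaude, S.~Gaubert, and N.~Oudjane, ``Analysis and
implementation of a hourly billing mechanism for demand response management,''
arXiv:1712.08622, 2017.
\bibitem{SM} V.~Shah and J.~R. Marden, ``Playing with peaks: A game-theoretic
comparison of electricity pricing mechanisms,'' arXiv:2511.10854, 2025.
\bibitem{KAG} A.~Kale, M.~Apte, and C.~Gosavi, ``Stochastic mixed-integer
optimization of dynamic electricity tariffs with consumer protection,''
arXiv:2608.12688, 2026.
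\bibitem{ANR} Y.~Azar, J.~Naor, and R.~Rom, ``The competitiveness of on-line
assignments,'' \emph{J. Algorithms}, vol.~18, no.~2, pp.~221--237, 1995.
\bibitem{BKP} N.~Bansal, T.~Kimbrel, and K.~Pruhs, ``Speed scaling to manage
energy and temperature,'' \emph{J. ACM}, vol.~54, no.~1, 2007.
\bibitem{Ro} J.~B. Rosen, ``Existence and uniqueness of equilibrium points for
concave $n$-person games,'' \emph{Econometrica}, vol.~33, no.~3, pp.~520--534,
1965.
\bibitem{CSS} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses, ``Selfish
routing in capacitated networks,'' \emph{Math. Oper. Res.}, vol.~29, no.~4,
pp.~961--976, 2004.
\bibitem{MOA} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities:
Theory of Majorization and Its Applications}, 2nd~ed. Springer, 2011, ch.~4.
\end{thebibliography}
\end{document}
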